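\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\mur}{\mu_{\mathrm{ref}}}
\newcommand{\nur}{\nu_{\mathrm{ref}}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cO}{\mathcal{O}}
\allowdisplaybreaks

\title{One Regularized Player Is Enough:\\ Logarithmic Regret against a Hidden Opponent in Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kullback--Leibler (KL) regularization toward a reference policy is known to give logarithmic regret in zero-sum Markov games when one algorithm controls, observes and regularizes both players. We study a KL-regularized learner that faces an arbitrary adaptive opponent. The opponent's actions are hidden, and the opponent need not be regularized. We show that in tabular games the learner's regret against the value of the game can still be polylogarithmic in the number of episodes $T$. Without regularization, the best known rates in this protocol are $T^{2/3}$ in polynomial time and $\sqrt T$ in general. We also determine the minimax regret. With $S$ states per step, $A$ learner actions and regularization strength $\beta$, for large $T$ it is
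\[
\frac{SA}{\beta}\,\min\Big\{S^2,\ \frac1\beta\Big\},
\]
up to logarithms and powers of the horizon. The rate $SA/\beta^2$ is attained with high probability by a model-free algorithm that takes $\cO(A)$ time per step. The $\beta^{-1}$ scaling known from self-play is also attainable, but only with a cubic dependence on $S$.
\end{abstract}

\noindent\textbf{Keywords:} Markov Games, KL Regularization, Hidden Opponent, Logarithmic Regret, Minimax Rates

\section{Introduction}

Two-player zero-sum Markov games are the basic model of competition in multi-agent reinforcement learning. They are studied under two protocols. In \emph{self-play}, one algorithm runs both players and looks for an equilibrium. In \emph{online play}, the algorithm runs one player against an opponent it does not control, and tries to earn the value of the game \cite{xie,tian}. Online play describes a deployed agent. It is hardest when the opponent's actions are hidden: the best regret known in polynomial time is then of order $T^{2/3}$ \cite{tian,liuA}, and the optimal order $\sqrt T$ was reached only recently, by an inefficient algorithm \cite{liuB}.

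Many practical agents, language models among them, pay a KL penalty for departing from a reference policy. Nayak, Yang, Ya\u{g}an, Joshi and Chi \cite{nayak} asked whether this penalty makes games statistically easier. They showed that in self-play it reduces the cumulative duality gap from order $\sqrt T$ to order $\beta^{-1}\log^2T$. Their method collects data by pairing each player with an optimistic best response, fits a model of the joint action, and uses the curvature of both players' penalties.

A learner in online play can rely on none of these. Its opponent may change behavior in every episode, so the learner's data need not come from any one model. If the opponent is unregularized, the learner's worst-case payoff is not even a smooth function of its policy. This leads to the question:
\begin{center}
\emph{Does a player's own KL penalty give it logarithmic regret against every opponent, and at what cost?}
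\end{center}

\subsection{Contributions}

We show that it does, and we find the cost. Regret is measured against the value of the regularized game and is charged to the policies actually played. No bound depends on the number of opponent actions.

\begin{itemize}
\item For matrix games (Section~\ref{sec:matrix}), we give an algorithm $\mathsf{LDMD}$ with high-probability regret $\widetilde\cO(A/\beta)$. Its guarantee contains an extra KL term, which drives the analysis of Markov games.
\item For Markov games (Section~\ref{sec:markov}), we give a model-free algorithm $\mathsf{REV}$ with high-probability regret $\widetilde\cO(H^6S(A+H^2)/\beta^2)$, where $H$ is the horizon (Theorem~\ref{thm:eff}).
\item We prove that some learner has expected regret $\widetilde\cO(H^{11}S^3A/\beta)$ (Theorem~\ref{thm:lin}). This learner is not computationally efficient.
\item We prove a lower bound of $\widetilde\Omega\big(\frac{SA}{\beta}\min\{S^2,1/\beta\}\big)$ (Theorem~\ref{thm:lb}). Thus $\mathsf{REV}$ is optimal in $S$, $A$ and $\beta$ when $\beta\gtrsim S^{-2}$, and the second learner is optimal otherwise.
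\end{itemize}
To our knowledge these are the first worst-case logarithmic regret bounds for Markov games with an uncontrolled opponent. Table~\ref{tab} compares them with earlier results.

\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
Result & Opponent & Regularized players & Regret & Efficient\\
\midrule
Nayak et al.\ \cite{nayak} & controlled, observed & both & $(SAB)^3/\beta$ & yes\\
Tian et al.\ \cite{tian} & arbitrary, hidden & none & $(SA)^{1/3}T^{2/3}$ & yes\\
Liu et al.\ \cite{liuB} & arbitrary, hidden & none & $S\sqrt{AT}$ & no\\
\midrule
Theorem~\ref{thm:eff} & arbitrary, hidden & learner, or both & $SA/\beta^2$ & yes\\
Theorem~\ref{thm:lin} & arbitrary, hidden & learner, or both & $S^3A/\beta$ & no\\
Theorem~\ref{thm:lb} (lower bound) & arbitrary & learner & $\min\{SA/\beta^2,\,S^3A/\beta\}$ & --\\
\bottomrule
\end{tabular}
\caption{Regret in tabular games, omitting logarithms and powers of $H$. The first row is a bound on cumulative duality gap for linear games, specialized to tabular games with $B$ opponent actions. The other rows concern regret against the value of the game.}
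\label{tab}
\end{table}

\subsection{Related works}

\paragraph{KL Regularization.} Fast rates for a single regularized agent appear in \cite{tiapkin,zhao}. Ji et al.\ \cite{ji} obtain the near-optimal regret $\widetilde\cO(A/\beta)$ for stochastic bandits. For games, the self-play result of \cite{nayak} was followed by fast offline rates \cite{zhang,chen}. In all of these works the learner estimates a fixed environment, and in the games both players are regularized.

\paragraph{Arbitrary Opponents.} With observed opponent actions, regret of order $\sqrt T$ is known for matrix games \cite{odonoghue} and linear Markov games \cite{xie}. With hidden actions, Tian et al.\ \cite{tian} show that competing with the best policy in hindsight is exponentially hard in $H$, which motivates using the value of the game as the benchmark. Liu et al.\ \cite{liuA} strengthen this benchmark and adapt to slowly changing opponents. Appel and Kosoy \cite{appel} obtain $\sqrt T$ regret against the weaker benchmark in which the opponent moves second, and Liu et al.\ \cite{liuB} obtain it for simultaneous moves. For unregularized matrix games, Ito et al.\ \cite{ito} prove logarithmic bounds against the pure-strategy maximin value.

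\paragraph{Techniques.} $\mathsf{LDMD}$ combines the step sizes of strongly convex online learning \cite{hazan} with a variant of implicit exploration \cite{neu}; see \cite{fiegel} for regularized mirror descent under bandit feedback in games. $\mathsf{REV}$ has the structure of epoch V-learning \cite{bai,mao}, with a tuned epoch growth rate as in \cite{liuA}. Without regularization that scheme suffers regret $\Omega(T^{2/3})$ \cite{liuB}. Theorem~\ref{thm:lin} follows the Bayesian route to minimax regret \cite{bubeck,lattimore}, and it separates value tables from local action choices as \cite{liuB} does. The lower bound builds on the standard bandit and tree constructions \cite{auer,domingues}.

\subsection{Paper organization and Notation}

Sections~\ref{sec:matrix} and~\ref{sec:markov} treat matrix and Markov games. Section~\ref{sec:overview} explains the proofs, which are given in full in the appendix.

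\noindent\textbf{Notation:} Throughout, $0<\beta\le1$ and reference policies have full support. We write $\K(\mu)=\beta\KL(\mu\|\mur)$, where the reference policy is taken at the step and state under discussion. We set $\Hel^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$ and $x_+=\max\{x,0\}$. The letter $C$ denotes universal constants, and $\widetilde\cO,\widetilde\Omega$ hide logarithms.

\section{Matrix Games with a Hidden Opponent}\label{sec:matrix}

\subsection{Problem Setup}

In round $k$ the learner chooses a distribution $\pi_k$ on $A$ actions. Knowing $\pi_k$ and the past, the environment chooses for each action a payoff distribution on $[0,G]$, where $G\ge1$. Let $\bar g_k$ be the vector of means. The learner draws $a_k\sim\pi_k$, observes only its payoff $g_k$, and pays $\K(\pi_k)$. A matrix game with payoff matrix $M$ is the case $\bar g_k=M\nu_k$, where $\nu_k$ is the opponent's mixed strategy. We allow general $\bar g_k$ for later use.

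\subsection{Algorithm Development}

Algorithm~\ref{alg:1} is mirror descent with a discounted importance-weighted loss estimate. Action $a$ has \emph{level} $j$ in round $k$ if $2^{-j-1}<\pi_k(a)\le2^{-j}$. Let $N_k(a)$ be the number of rounds $i\le k$ in which $a$ had the same level as in round $k$. The discount is a confidence width computed from those rounds alone.

\begin{algorithm}[ht]
\caption{Level-Discounted Mirror Descent ($\mathsf{LDMD}$)}\label{alg:1}
\begin{algorithmic}[1]
\State \textbf{Input:} $\beta$, $\mur$, $G$, confidence parameter $L$. Set $\tau=\beta/G$ and $\pi_1=\mur$.
\For{$k=1,2,\dots$}
\State Draw $a_k\sim\pi_k$, observe $g_k$, and set $\ell_k=2-g_k/G\in[1,2]$.
\State For each $a$, set $\zeta_k(a)=\min\Big\{1,\,12\sqrt{\frac{L}{\pi_k(a)N_k(a)}}\Big\}$ and $\hat\ell_k(a)=(1-\zeta_k(a))\,\frac{\ell_k\one\{a_k=a\}}{\pi_k(a)}$.
\State Set $\pi_{k+1}(a)\propto\mur(a)^{\frac2{k+2}}\,\pi_k(a)^{\frac k{k+2}}\exp\big(-\frac{2\hat\ell_k(a)}{\tau(k+2)}\big)$.
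\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees}

\begin{theorem}\label{thm:local}
There is a universal constant $C_0$ with the following property. Let $L\ge1+\log T$, and fix $\mu$ with $\K(\mu)\le G$. With probability at least $1-3AT^2e^{-L}$, for all $n\le T$,
\begin{equation}\label{eq:local}
\sum_{k=1}^n\Big[\ip{\mu-\pi_k}{\bar g_k}-\K(\mu)+\K(\pi_k)+\frac\beta4\KL(\mu\|\pi_k)\Big]\le R:=\frac{C_0AG^2L^3}{\beta},
\end{equation}
and $\|\beta\log(\pi_{n+1}/\mur)\|_\infty\le10G$.
\end{theorem}

Taking $\mu$ to be the regularized maximin strategy gives regret $\widetilde\cO(A/\beta)$ in a matrix game with payoffs in $[0,1]$. Up to logarithms, this is the rate of the stochastic bandit \cite{ji}.

\section{Markov Games with a Hidden Opponent}\label{sec:markov}

\subsection{Problem Setup}

The game has $H$ steps, $S$ states per step, $A$ learner actions, and an unknown finite set of opponent actions. Each step, state and pair of actions determines an unknown joint law of a reward $r\in[0,1]$ and a next state $s'$. The opponent has a reference policy $\nur$ and a regularization strength $\beta'\ge0$. The value of the game is defined by $V^\star_{H+1}=0$ and
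\begin{equation}\label{eq:value}
V_h^\star(s)=\max_\mu\min_\nu\Big\{\E_{\mu,\nu}\big[r+V^\star_{h+1}(s')\mid h,s\big]-\K(\mu)+\beta'\KL(\nu\|\nur)\Big\}.
\end{equation}
Let $\mu_h^\star(\cdot|s)$ be the maximizer. The case $\beta'=\beta$ is the objective of \cite{nayak}. In the case $\beta'=0$ only the learner is regularized.

In episode $t$ the opponent chooses the initial state $s_{t,1}$. At step $h$ the learner chooses a distribution $\pi_{t,h}$ on its actions. The opponent, who knows the game, the past and $\pi_{t,h}$, chooses $\nu_{t,h}$. The two actions are then drawn independently. The learner observes its own action, the next state, and the payment
\[
r'_{t,h}=r_{t,h}+\beta'\KL(\nu_{t,h}\|\nur).
\]
It does not know $\beta'$ or $\nur$, and it never sees the opponent's action.

\paragraph{Goal: Regret Minimization.} Let $\E_t$ condition on the past up to and including $s_{t,1}$. Define
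\[
\Reg(T)=\sum_{t=1}^T\Big(V_1^\star(s_{t,1})-\E_t\sum_{h=1}^H\big(r'_{t,h}-\K(\pi_{t,h})\big)\Big).
\]
When the players use Markov policies $\pi_t,\nu_t$, the $t$-th term is $(V_1^\star-V_1^{\pi_t,\nu_t})(s_{t,1})$. This is the regularized form of the Nash-value regret of \cite{xie,tian}.

Our learners use the clipped payment $\bar r=\min\{r',H+1\}$, and we bound the regret computed with $\bar r$, which can only be larger. The upper bounds use the game only through the following lemma.

\begin{lemma}\label{lem:cert}
The pair $(V,\mu)=(V^\star,\mu^\star)$ satisfies $V_h(s)\in[0,H]$, $\K(\mu_h(\cdot|s))\le H$, and
\begin{equation}\label{eq:cert}
\E_{\mu_h(\cdot|s),\,\nu}\big[\bar r+V_{h+1}(s')\mid h,s\big]-\K(\mu_h(\cdot|s))\ge V_h(s)\qquad\text{for all }h,s,\nu.
\end{equation}
\end{lemma}
\begin{proof}
Use backward induction in \eqref{eq:value}. The choice $\mu=\mur$ gives $V_h^\star\ge0$. The choice $\nu=\nur$ gives $V_h^\star(s)+\K(\mu^\star_h(\cdot|s))\le H-h+1$. If $\beta'\KL(\nu\|\nur)\le H$, no clipping occurs and \eqref{eq:cert} follows from \eqref{eq:value}. Otherwise $\bar r\ge H\ge V_h^\star(s)+\K(\mu_h^\star(\cdot|s))$.
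\end{proof}

\subsection{Algorithm Development}

Algorithm~\ref{alg:2} runs a copy of $\mathsf{LDMD}$ at each pair $(h,s)$. The visits to the pair are divided into \emph{epochs}, whose lengths grow by a factor $1+\eta$. At the end of an epoch the value estimate is recomputed from that epoch alone, and the copy is restarted. The growth rate $\eta$ is proportional to $\beta$ and does not depend on $T$.

\begin{algorithm}[ht]
\caption{Regularized Epoch V-learning ($\mathsf{REV}$)}\label{alg:2}
\begin{algorithmic}[1]
\State \textbf{Input:} $\beta,\mur,T,\delta$. Set $L=4\log(4HSAT/\delta)$, $G=3H$, $\eta=\beta/(800H^3)$, and $R$ as in \eqref{eq:local}.
\State \textbf{Initialization:} $V_{H+1}=0$. For all $h\le H$ and $s$, set $V_h(s)=H$, $n_h(s)=1$, and start a copy of $\mathsf{LDMD}$.
\For{$t=1,\dots,T$ and $h=1,\dots,H$}
\State At $s=s_{t,h}$, act with the copy at $(h,s)$. Observe $\bar r$ and $s'$, and give the copy the payoff $\bar r+V_{h+1}(s')$.
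\If{the copy has played $n=n_h(s)$ rounds, with distributions $\pi_k$ and payoffs $g_k$,}
\State $V_h(s)\gets\frac1n\sum_{k=1}^n\big(g_k-\K(\pi_k)\big)+3H\sqrt{L/n}+R/n$, clipped to $[0,H]$.
\State $n_h(s)\gets\lceil(1+\eta)n\rceil$. Restart the copy.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees}

\begin{theorem}[Efficient logarithmic regret]\label{thm:eff}
For every game, reference policies, $\beta'\ge0$, opponent and $\delta\in(0,1)$, with probability at least $1-\delta$, $\mathsf{REV}$ satisfies
\[
\Reg(T)\le\cO\Big(\frac{H^6S(A+H^2)}{\beta^2}\log^4\frac{2HSAT}{\delta}\Big).
\]
\end{theorem}

\begin{theorem}[Linear dependence on $\beta^{-1}$]\label{thm:lin}
There is a learner, depending only on $H,S,A,T,\beta$ and $\mur$, such that for every game, $\nur$, $\beta'\ge0$ and opponent,
\[
\E\,\Reg(T)\le\cO\Big(\frac{H^{11}S^3A}{\beta}\log^2(2HSAT)\Big).
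\]
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lb}
Let $S\ge8$, $A\ge2$, $d=\lfloor\log_2S\rfloor$ and $\Lambda=(d+1)\log A+\log(S^4/\beta^2)$. Suppose that $H\ge d+1$, $32d\beta\Lambda\le1$ and $T\ge S^4A/\beta^2$. Let $\mur$ be uniform and $\beta'=0$. For every learner there are a game and an opponent with
\[
\E\,\Reg(T)\ge\Omega\Big(\frac{SA}{\beta\Lambda}\min\Big\{S^2,\frac1{d\beta\Lambda}\Big\}\Big).
\]
\end{theorem}

In the range of Theorem~\ref{thm:lb}, the three theorems give the minimax rate stated in the abstract.

\paragraph{Particular Opponents.} If the opponent best responds in each episode, the regret of $\mathsf{REV}$ is the total exploitability $\sum_t(V_1^\star-\min_\nu V_1^{\pi_t,\nu})(s_{t,1})$ of its policies. Their average exploitability is therefore at most $\varepsilon$ after $\widetilde\cO(H^8SA/(\beta^2\varepsilon))$ episodes.

The learner also exploits weak opponents. Let $\beta'=0$, and suppose that at each $(h,s)$ the opponent only uses a fixed subset of its mixed strategies. Lemma~\ref{lem:cert} holds for this restricted game, so both upper bounds hold against its larger value. This covers the regularized empirical Nash value \cite{liuA} of an oblivious opponent, and the best-response value against a fixed one.

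\paragraph{Comparison with Self-play.} When $\beta'=0$, the $1/\varepsilon$ rate above is impossible for an algorithm that picks both actions itself. Take $H=1$, two actions per player and a uniform reference. Let the mean rewards be $\mathrm{diag}(\frac12\pm\epsilon,\frac12)$, with Bernoulli noise. Playing the first action with probability $p$ guarantees
\[
\min\{(\tfrac12\pm\epsilon)p,\ \tfrac12(1-p)\}-\K((p,1-p)).
\]
For small $\epsilon$, this concave function has a kink at $p_\pm=1/(2\pm2\epsilon)$, with left slope at least $\frac14$ and right slope at most $-\frac14$. Since $|p_+-p_-|\ge\epsilon$, exploitability below $\epsilon/10$ identifies the sign, which takes $\Omega(\epsilon^{-2})$ samples. So our fast rate cannot come from estimating the game. It uses the information carried by the opponent's choices.

\section{Proof Overview and Mechanisms}\label{sec:overview}

\subsection{Matrix Games}

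Mirror descent uses only half of the available curvature. The other half leaves a negative term proportional to $\KL(\mu\|\pi_k)$. The estimation error of action $a$ enters with the coefficient $\mu(a)-\pi_k(a)$. If $\mu(a)\lesssim\pi_k(a)$, the negative term absorbs the noise and makes the cost of the discount quadratic. If $\mu(a)\gg\pi_k(a)$, the discount outweighs the noise, separately at each level.

\subsection{Markov Games}

\paragraph{The efficient bound.} Suppose the value of the next state is overestimated by $x\ge0$. The KL term in \eqref{eq:local} lets us change measure from $\mu^\star$ to the played policy. It shows that the overestimate costs at most $x-\varphi(x)$, where $\varphi(x)=cx/(c+x)$ and $c=\beta/8$.

An overestimate has two sources. One is the statistical bonus, of order $n^{-1/2}$. Its cost is quadratic, so it sums to a logarithm. The other is an opponent who was generous in the previous epoch. In that case the learner has already received a surplus of $x$ per visit. It repays at most $x-\varphi(x)$ per visit, over an epoch that is $1+\eta$ times longer. The margin $\varphi(x)\gtrsim\beta x/H$ covers the extra visits. Without regularization there is no margin, and the resulting loss of $\eta T$ leads to the $T^{2/3}$ rate.

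\paragraph{The $\beta^{-1}$ bound.} The second factor $\beta^{-1}$ comes from the restarts that keep the estimates both optimistic and current. We therefore weaken optimism. An underestimate of size $v$ costs about $v$ times the squared distance between the played policy and $\mu^\star$, while the regularizer repays about $\beta$ times that squared distance. In the Bayesian problem it thus suffices that $v\lesssim\beta$ \emph{on average}, under the posterior reweighted by this distance at each state. Each reweighting costs about $S^2A/\beta$, and there is one for each state.

\paragraph{The lower bound.} The opponent offers a safe action and a tree with one hidden good path. Searching the tree costs about $SA/\beta$. The opponent then replaces only the nodes of the good path and lowers the rewards by about $\beta$, which creates a fresh search problem. This can be done about $S$ times. It can then be repeated from each of about $S$ initial states, because the learner does not know which repetition is the last and so cannot settle for the safe action. Bounded rewards allow at most about $1/\beta$ searches in total.

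\section{Conclusion}

In tabular Markov games, a player's own KL penalty gives it logarithmic regret against every opponent, and the minimax rate is $\frac{SA}{\beta}\min\{S^2,1/\beta\}$ up to logarithms and powers of $H$. We have not optimized these powers. Three questions remain open: whether $S^3A/\beta$ is attainable in polynomial time, whether the cubic factor persists when the initial state is fixed, and what holds under function approximation.

\begin{thebibliography}{99}\small
\bibitem{appel} A.~Appel and V.~Kosoy. Regret bounds for robust online decision making. arXiv:2504.06820, 2025.
\bibitem{auer} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 2002.
\bibitem{bai} Y.~Bai, C.~Jin, and T.~Yu. Near-optimal reinforcement learning with self-play. \emph{NeurIPS}, 2020.
\bibitem{bubeck} S.~Bubeck, O.~Dekel, T.~Koren, and Y.~Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. \emph{COLT}, 2015.
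\bibitem{chen} C.~Chen, Y.~Zhang, X.~Liu, Z.~Xie, S.~D.~Liu, and N.~Jiang. Offline two-player zero-sum Markov games with KL regularization. arXiv:2605.13025, 2026.
\bibitem{domingues} O.~D.~Domingues, P.~M\'enard, E.~Kaufmann, and M.~Valko. Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. \emph{ALT}, 2021.
\bibitem{fan} K.~Fan. Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA}, 1953.
\bibitem{fiegel} C.~Fiegel, P.~M\'enard, T.~Kozuno, M.~Valko, and V.~Perchet. The harder path: last iterate convergence for uncoupled learning in zero-sum games with bandit feedback. arXiv:2604.16087.
\bibitem{hazan} E.~Hazan, A.~Agarwal, and S.~Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 2007.
\bibitem{ito} S.~Ito, H.~Luo, A.~Maiti, T.~Tsuchiya, and Y.~Wu. Adversarial learning in games with bandit feedback: logarithmic pure-strategy maximin regret. arXiv:2602.06348, 2026.
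\bibitem{ji} K.~Ji, Q.~Zhao, H.~Zhao, Q.~Di, and Q.~Gu. Near-optimal regret for KL-regularized multi-armed bandits. arXiv:2603.02155, 2026.
\bibitem{lattimore} T.~Lattimore and C.~Szepesv\'ari. An information-theoretic approach to minimax regret in partial monitoring. \emph{COLT}, 2019.
\bibitem{liuA} J.~Liu, H.~Luo, Z.~Zhang, and L.~J.~Ratliff. Online learning for uninformed Markov games: empirical Nash-value regret and non-stationarity adaptation. arXiv:2602.07205, 2026.
\bibitem{liuB} J.~Liu, H.~Luo, L.~J.~Ratliff, and Z.~Zhang. Near-optimal $\sqrt K$-regret for online learning in uninformed Markov games. arXiv:2611.01649, 2026.
\bibitem{mao} W.~Mao, L.~Yang, K.~Zhang, and T.~Ba\c{s}ar. On improving model-free algorithms for decentralized multi-agent reinforcement learning. \emph{ICML}, 2022.
\bibitem{nayak} A.~Nayak, T.~Yang, O.~Ya\u{g}an, G.~Joshi, and Y.~Chi. Achieving logarithmic regret in KL-regularized zero-sum Markov games. arXiv preprint, October 2025.
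\bibitem{neu} G.~Neu. Explore no more: improved high-probability regret bounds for non-stochastic bandits. \emph{NeurIPS}, 2015.
\bibitem{odonoghue} B.~O'Donoghue, T.~Lattimore, and I.~Osband. Matrix games with bandit feedback. \emph{UAI}, 2021.
\bibitem{tian} Y.~Tian, Y.~Wang, T.~Yu, and S.~Sra. Online learning in unknown Markov games. \emph{ICML}, 2021.
\bibitem{tiapkin} D.~Tiapkin et al. Fast rates for maximum entropy exploration. \emph{ICML}, 2023.
\bibitem{xie} Q.~Xie, Y.~Chen, Z.~Wang, and Z.~Yang. Learning zero-sum simultaneous-move Markov games using function approximation and correlated equilibrium. \emph{COLT}, 2020.
\bibitem{zhang} Y.~Zhang, C.~Chen, and N.~Jiang. Beyond pessimism: offline learning in KL-regularized games. arXiv:2604.06738, 2026.
\bibitem{zhao} H.~Zhao, C.~Ye, W.~Xiong, Q.~Gu, and T.~Zhang. Logarithmic regret for online KL-regularized reinforcement learning. \emph{ICML}, 2025.
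\end{thebibliography}

\appendix
\section{Useful Lemmas}

The facts in this section are standard.

\begin{lemma}\label{lem:mart}
Let $(X_k)$ be bounded and adapted, and let $\lambda,L>0$. Each of the following holds with probability at least $1-e^{-L}$, simultaneously for all $n$.
\begin{enumerate}
\item[(i)] If $\lambda X_k\le1$, then $\sum_{k\le n}(X_k-\E_{k-1}X_k)\le\lambda\sum_{k\le n}\E_{k-1}X_k^2+L/\lambda$.
\item[(ii)] If $\lambda|X_k|\le\frac12$, then $\sum_{k\le n}(\E_{k-1}X_k-X_k)\le\lambda\sum_{k\le n}X_k^2+L/\lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $e^z\le1+z+z^2$ for $z\le1$, and $e^{-z-z^2}\le1-z$ for $|z|\le\frac12$. Each inequality gives a nonnegative supermartingale, to which Ville's inequality applies.
\end{proof}

\begin{lemma}[Gibbs identity]\label{lem:gibbs}
For $c>0$ and $q_f\propto q\,e^{f/c}$, every distribution $p$ satisfies
\[
\ip pf-c\,\KL(p\|q)=c\log\ip q{e^{f/c}}-c\,\KL(p\|q_f).
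\]
\end{lemma}

\begin{lemma}\label{lem:hel}
The divergence $\Hel^2$ is jointly convex, does not increase under marginalization, and satisfies $\mathrm{TV}^2\le\Hel^2\le\KL$. Moreover:
\begin{enumerate}
\item[(i)] If $0\le F\le M$, then $\E_PF\le2\E_QF+2M\Hel^2(P,Q)$.
\item[(ii)] For two laws of a pair $(X,Y)$, we have $\E_{X\sim P}\Hel^2(P(\cdot|X),Q(\cdot|X))\le4\Hel^2(P,Q)$.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of (i) and (ii)]
For (i), use $P\le2Q+2(\sqrt P-\sqrt Q)^2$. The left side of (ii) is $\Hel^2(P,P_XQ_{Y|X})$. Apply the triangle inequality through $Q$.
\end{proof}

\section{Matrix Game Proofs}

\subsection{Proof of Theorem~\ref{thm:local}}

Let $\bar\ell_k=2-\bar g_k/G\in[1,2]^A$. The conditional mean of $\hat\ell_k(a)$ is $(1-\zeta_k(a))\bar\ell_k(a)$.

\paragraph{Step 1: Size of the estimates.} If $i\le k$ and $\hat\ell_i(a)\ne0$, then $\pi_i(a)N_i(a)>144L$. Hence $\hat\ell_i(a)\le k/(72L)$. Apply Lemma~\ref{lem:mart}(i) with $\lambda=72L/k$. With probability at least $1-ATe^{-L}$,
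\begin{equation}\label{eq:size}
\sum_{i\le k}\hat\ell_i(a)\le5k\qquad\text{for all }a\text{ and }k\le T.
\end{equation}
Unrolling the update gives, up to an additive term independent of $a$,
\[
\tau\log\frac{\pi_{k+1}(a)}{\mur(a)}=-\frac{2}{(k+1)(k+2)}\sum_{i\le k}(i+1)\hat\ell_i(a).
\]
By \eqref{eq:size}, the left side varies by at most $10$ as $a$ varies. Its minimum is at most $0$ and its maximum is at least $0$. This proves the last claim of the theorem.

\paragraph{Step 2: Mirror descent.} The iterate $\pi_{k+1}$ minimizes $\ip p{\hat\ell_k}+\tau\KL(p\|\mur)+\frac{\tau k}2\KL(p\|\pi_k)$. By Lemma~\ref{lem:gibbs},
\begin{align*}
&\ip{\pi_k-\mu}{\hat\ell_k}+\tau\KL(\pi_{k+1}\|\mur)-\tau\KL(\mu\|\mur)\\
&\quad=\tfrac{\tau k}2\KL(\mu\|\pi_k)-\tfrac{\tau(k+2)}2\KL(\mu\|\pi_{k+1})+\Big[\ip{\pi_k-\pi_{k+1}}{\hat\ell_k}-\tfrac{\tau k}2\KL(\pi_{k+1}\|\pi_k)\Big].
\end{align*}
By the same lemma and $e^{-z}\le1-z+z^2/2$ for $z\ge0$, the bracket is at most $\frac1{\tau k}\ip{\pi_k}{\hat\ell_k^2}\le\frac2{\tau k}\sum_a\hat\ell_k(a)$. By \eqref{eq:size} and summation by parts, the brackets sum to at most $10AL/\tau$. Summing over $k$ and using $\pi_1=\mur$ and $\tau\KL(\mu\|\mur)\le1$, we get
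\begin{equation}\label{eq:omd}
\sum_{k\le n}\Big[\ip{\pi_k-\mu}{\hat\ell_k}+\tau\KL(\pi_k\|\mur)-\tau\KL(\mu\|\mur)+\frac\tau2\KL(\mu\|\pi_k)\Big]\le1+\frac{10AL}\tau.
\end{equation}
Replacing $\hat\ell_k$ by $\bar\ell_k$ adds the error $\sum_{k,a}w_k(a)(\hat\ell_k(a)-\bar\ell_k(a))$, where $w_k=\mu-\pi_k$. Call $(k,a)$ \emph{far} if the level $j$ of $a$ in round $k$ satisfies $2^{-j}\le\mu(a)/2$, and \emph{near} otherwise.

\paragraph{Step 3: Far pairs.} Fix $a$, a level with $q:=2^{-j}\le\mu(a)/2$, and $N\le T$. Consider the first $N$ rounds in which $a$ has this level. In these rounds $w_k(a)\in[\mu(a)/2,\mu(a)]$.

If $qN\le144L$, all the estimates vanish and the contribution of these rounds is nonpositive. Otherwise $j\le\log_2T$, and $\zeta_k(a)\ge12\sqrt{L/(qN)}$ in each round. The conditional means of the error terms then sum to at most $-6\mu(a)\sqrt{LN/q}$. Each variable $w_k(a)\hat\ell_k(a)$ is at most $4\mu(a)/q$ and has conditional second moment at most $8\mu(a)^2/q$. Lemma~\ref{lem:mart}(i) with $\lambda=\sqrt{Lq/(8N)}/\mu(a)$ bounds the martingale part by $2\sqrt8\,\mu(a)\sqrt{LN/q}$.

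Since $2\sqrt8<6$, a union bound over at most $AT^2$ triples $(a,j,N)$ shows that the far pairs contribute at most $0$, for every $n$.

\paragraph{Step 4: Near pairs.} Here $\pi_k(a)>\mu(a)/4$. Therefore
\[
\chi_k:=\sum_{a\text{ near}}\frac{w_k(a)^2}{\pi_k(a)}\le9\Hel^2(\mu,\pi_k)\le9\KL(\mu\|\pi_k).
\]
The variable $\sum_{a\text{ near}}w_k(a)\hat\ell_k(a)$ is at most $6$ and has conditional second moment at most $4\chi_k$. Lemma~\ref{lem:mart}(i) with $\lambda=\tau/288$ bounds the martingale part by $\frac\tau{72}\sum_k\chi_k+288L/\tau$. The conditional mean of the error in round $k$ is at most
\[
2\sum_{a\text{ near}}|w_k(a)|\zeta_k(a)\le\frac\tau{72}\chi_k+\frac{72}\tau\sum_a\pi_k(a)\zeta_k(a)^2.
\]
For each $a$ we have $\pi_k(a)\zeta_k(a)^2=\min\{\pi_k(a),144L/N_k(a)\}$. Rounds with $\pi_k(a)\le1/T$ contribute at most $1$ to the sum of these terms. The other rounds fall in at most $1+\log_2T$ levels, each contributing at most $144L^2$. So the near pairs contribute at most $\frac\tau4\sum_k\KL(\mu\|\pi_k)+CAL^3/\tau$. Add this to \eqref{eq:omd} and multiply by $G$. \qed

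\section{Markov Game Proofs}

\subsection{Proof of Theorem~\ref{thm:eff}: Efficient Logarithmic Regret}

Let $c=\beta/8$, so that $\eta=c/(100H^3)$. For $x\ge0$ and $1\le h\le H+1$, define
\[
\varphi(x)=\frac{x}{1+x/c},\qquad F_h(x)=\frac{x}{1+2(h-1)x/c},\qquad\Psi_h(x)=x-F_h(x).
\]
The maps $\varphi$ and $F_h$ are increasing, concave and $1$-Lipschitz. Also $\Psi_1=0$ and $F_{h+1}=\varphi\circ F_h\circ\varphi\le\varphi$.

\begin{lemma}\label{lem:scalar}
If $h\le H$, $z,\xi\ge0$ and $0\le x\le\min\{H,z+\xi\}$, then
\[
(1+5\eta)\Psi_h(x)\le z-\varphi(F_h(z))+68H^2\xi^2/c.
\]
\end{lemma}
\begin{proof}
The function $z-\varphi(F_h(z))$ is nonnegative and nondecreasing. So we may assume $h\ge2$ and $z\le H$. Put $\alpha=2(h-1)/c\le2H/c$ and $F=F_h(z)\le c/2$. Then
\[
z-\varphi(F)=\Psi_h(z)+\frac{F^2}{c+F}\ge\Psi_h(z)+\frac{F^2}{2c}.
\]
Since $\Psi_h'(z)=1-(1-\alpha F)^2\le2\alpha F$ and $\Psi_h''\le2\alpha$, we have $\Psi_h(x)\le\Psi_h(z)+2\alpha F\xi+\alpha\xi^2$. Next, $\Psi_h(z)=\alpha(1+\alpha z)F^2\le5H^3F^2/c^2$, so $5\eta\Psi_h(z)\le F^2/(4c)$. Finally,
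\[
(1+5\eta)(2\alpha F\xi+\alpha\xi^2)\le4\alpha F\xi+2\alpha\xi^2\le\frac{F^2}{4c}+(16c\alpha^2+2\alpha)\xi^2\le\frac{F^2}{4c}+\frac{68H^2\xi^2}{c}.\qedhere
\]
\end{proof}

\paragraph{Notation.} Consider step $h$ of episode $t$, at state $s$. Let $\E_{t,h}$ condition on the past up to the choices of $\pi=\pi_{t,h}$ and $\nu_{t,h}$. Write $\mu^\star=\mu_h^\star(\cdot|s)$ and $Q(a)=\E_{t,h}[\bar r+V^\star_{h+1}(s')\mid a]$. Define
\begin{align*}
\rho&=V_h^\star(s)-\ip\pi Q+\K(\pi),&\sigma&=\ip{\mu^\star}Q-\K(\mu^\star)-V_h^\star(s)\in[0,3H],\\
x&=V_h(s)-V_h^\star(s),&u&=\sigma+c\,\KL(\mu^\star\|\pi)\ge0.
\end{align*}
Here $V_h$ is the estimate at the start of the episode, and $\sigma\ge0$ by Lemma~\ref{lem:cert}. We add the subscript $t,h$ when needed and write $x'=x_{t,h+1}$, with $x_{t,H+1}=0$. Telescoping gives
\begin{equation}\label{eq:tele}
\Reg(T)\le\sum_t\E_t\sum_h\rho_{t,h}.
\end{equation}
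If $g$ is the payoff given to the local copy, then
\[
y:=\E_{t,h}\,g-\K(\pi)-V_h^\star(s)=\E_{t,h}\,x'-\rho.
\]

We work on the following event. Theorem~\ref{thm:local} holds for every copy, with comparator $\mu^\star$. In every completed epoch of length $n$, the sum of $g-\E_{t,h}g$ is at most $3H\sqrt{nL}$ in absolute value, as given by Azuma's inequality. The applications of Lemma~\ref{lem:mart} in Steps 3 and 4 succeed. At most $HST$ copies are used, so the failure probability is at most $8HSAT^3e^{-L}\le\delta$.

\paragraph{Step 1: Optimism and change of measure.} We show by backward induction on $h$ that $V_h\ge V_h^\star$ at all times. Assume this for $h+1$. Apply Lemma~\ref{lem:gibbs} to the two laws of $(a,s')$ induced by $\mu^\star$ and $\pi$. It gives
\[
\E_{a\sim\mu^\star}\E_{t,h}[x'\mid a]+c\,\KL(\mu^\star\|\pi)\ge-c\log\E_{t,h}e^{-x'/c}\ge c\,\E_{t,h}(1-e^{-x'/c})\ge\E_{t,h}\varphi(x').
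\]
Let $I$ be the set of visits in an epoch of $(h,s)$, complete or not. Since $\beta/4=2c$, the last display and \eqref{eq:local} yield
\begin{equation}\label{eq:star}
R+\sum_Iy\ \ge\ \sum_I\big(u+\E_{t,h}\varphi(x')\big)\ \ge\ 0.
\end{equation}
Put $n=|I|$ and $z=(R+\sum_Iy)/n$. If the epoch is complete, the new estimate before clipping lies in $V_h^\star(s)+[z,\,z+6H\sqrt{L/n}]$. So throughout the next epoch $x$ is constant and
\begin{equation}\label{eq:x}
0\le x\le\min\{H,\ z+6H\sqrt{L/n}\}.
\end{equation}
This completes the induction.

\paragraph{Step 2: Each epoch pays for the next.} By \eqref{eq:star} and Jensen's inequality for $\varphi\circ F_h$, we have $n\,\varphi(F_h(z))\ge\sum_I\E_{t,h}F_{h+1}(x')$. Therefore
\[
0\le n\big(z-\varphi(F_h(z))\big)\le R+\sum_I\big(\E_{t,h}\Psi_{h+1}(x')-\rho\big).
\]
The next epoch $I^+$, which may be empty, has at most $(1+\eta)n+1$ visits. Use \eqref{eq:x}, Lemma~\ref{lem:scalar} and $(1+3\eta)(1+\eta)\le1+5\eta$ to obtain
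\begin{equation}\label{eq:epoch}
\sum_I\rho+(1+3\eta)\sum_{I^+}\Psi_h(x)\le\sum_I\E_{t,h}\Psi_{h+1}(x')+R+\frac{CH^4L}\beta.
\end{equation}

\paragraph{Step 3: Summing over epochs and steps.} Each pair $(h,s)$ has at most $2L/\eta$ epochs, and the first has one visit. Put
\[
\mathcal E=\frac{SL}\eta\Big(R+\frac{H^4L}\beta\Big)=\cO\Big(\frac{H^5S(A+H^2)L^4}{\beta^2}\Big),\qquad D_h=\sum_t\E_{t,h-1}\Psi_h((x_{t,h})_+),
\]
with $D_1=D_{H+1}=0$. Apply Lemma~\ref{lem:mart}(i) to $-\Psi_h((x_{t,h})_+)\in[-H,0]$ with $\lambda=\eta/(2H)$. It gives $\sum_t\Psi_h(x_{t,h})\ge(1-\eta/2)D_h-2HL/\eta$. Summing \eqref{eq:epoch} over states and epochs then gives
\[
\sum_t\rho_{t,h}+(1+\eta)D_h\le D_{h+1}+C\mathcal E,\qquad\text{hence}\qquad\sum_{t,h}\rho+\eta\sum_hD_h\le CH\mathcal E.
\]
Also, \eqref{eq:star} and $x-\varphi(x)\le\Psi_{h+1}(x)$ give $\sum_{t,h}(\rho+u)\le\sum_hD_h+CH\mathcal E$. Add $\eta$ times this inequality to the previous one and divide by $1+\eta$:
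\begin{equation}\label{eq:rho}
\sum_{t,h}\rho+\frac\eta2\sum_{t,h}u\le CH\mathcal E.
\end{equation}

\paragraph{Step 4: Finishing up.} Let $X_t=\sum_h\rho_{t,h}$ if every distribution stored at the start of episode $t$ satisfies $\|\beta\log(\pi/\mur)\|_\infty\le30H$, and let $X_t=0$ otherwise. This condition is predictable, and by Theorem~\ref{thm:local} it always holds on our event. Under the condition, $|\rho|\le33H$ and $\beta\KL(\mu^\star\|\pi)\le31H$. Moreover,
\[
\rho=\ip{\mu^\star-\pi}{\,Q-\beta\log(\pi/\mur)}-\beta\KL(\mu^\star\|\pi)-\sigma.
\]
By Pinsker's inequality, $\rho^2\le CH^2u/\beta$. Hence $X_t^2\le C_1H^3\beta^{-1}\sum_hu_{t,h}$ for a universal $C_1\ge1$. Lemma~\ref{lem:mart}(ii) with $\lambda=\eta\beta/(2C_1H^3)$, together with \eqref{eq:tele} and \eqref{eq:rho}, gives
\[
\Reg(T)\le\sum_{t,h}\rho+\frac\eta2\sum_{t,h}u+\frac L\lambda\le CH\mathcal E.
\]
This is the claimed bound. \qed

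\subsection{Proof of Theorem~\ref{thm:lin}: Linear Dependence on $\beta^{-1}$}

In this section $L=\log(2HSAT)$.

\paragraph{Step 1: Reduction to a Bayesian problem.} The learner replaces $\bar r$ by a random element of $\{0,H+1\}$ with the same mean, which we still call $\bar r$. It then has finitely many observation histories. We consider learners whose action distribution is a deterministic function of this history.

An \emph{environment} consists of a pair $(V,\mu)$, with $V_h\in[0,H]$ and $V_{H+1}=0$, and of the law of the next observation after every history and action. We require these laws to satisfy \eqref{eq:cert} at every history, and we measure regret against $V_1$. Inequality \eqref{eq:cert} is preserved by mixtures, and the opponent moves before the learner's action is drawn. So every game and opponent act on a given learner as some environment.

Represent a learner by its realization plan, that is, by the products of its action probabilities along histories. These plans form a polytope. Expected regret is continuous and convex on it, because each KL term becomes the perspective of a convex function. We use the minimax theorem \cite{fan} in the following form: for a family of continuous convex functions $f_e$ on a compact convex set,
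\[
\min_x\sup_ef_e(x)=\sup_p\min_x\E_{e\sim p}f_e(x),
\]
where $p$ ranges over finitely supported distributions. It therefore suffices to bound the Bayesian regret for a known, finitely supported prior.

We may assume that each coordinate of $V$ and $\mu$ takes at most $e^{CL}$ values. To see this, round each $\mu_h(a|s)$ down to a multiple of $(2AHT)^{-2}$, and give the removed mass to an action of largest reference probability. This decreases the left side of \eqref{eq:cert} by at most $C/T$. Then round $V_h$ down to a multiple of $1/T$ and subtract $(H-h+1)(C+1)/T$. This restores \eqref{eq:cert}, keeps $V\le H$, and changes the regret by $\cO(H)$. We will not use $V\ge0$.

Finally, draw independent actions $a_h^\star(s)\sim\mu_h(\cdot|s)$, which have no effect on the observations. Let $\theta$ consist of the environment and these actions.

\paragraph{Step 2: Reweighted posteriors.} Let $p$ be the posterior of $\theta$ after $s_{t,1}$ is seen, and let $P$ be the resulting law of the trajectory of episode $t$. Within an episode, $\E$ refers to the joint law of $\theta$ and this trajectory.

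A \emph{test} is a pair $(X,g)$ of functions of $\theta$, where $X$ takes at most $e^D$ values and $g$ takes values in a Euclidean unit ball. Put $\delta=1/(AT)$ and assume $D\ge2+\log(1/\delta)$. For a weight $\omega(\theta)\ge0$, let $P_x^\omega$ be the trajectory law when $\theta$ is drawn in proportion to $p(\theta)\omega(\theta)\one\{X(\theta)=x\}$.

\begin{lemma}\label{lem:tilt}
For each test there is a weight $\omega\ge1$, which is a function of $g(\theta)$ determined by $p$, with the following properties.
\begin{enumerate}
\item[(a)] For all $\theta$ and all $w$ in the unit ball, $\|g(\theta)-w\|^2\le C\omega(\theta)\big(\E\|g-w\|^2+\delta\big)$.
\item[(b)] Let $J=\sum_x\E[\omega\one\{X=x\}]\,\Hel^2(P_x^\omega,P)$. For every learner, the expected sum of $J$ over all episodes is at most $CDL$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\alpha=1-1/D$ and
\[
y_x(m)=\E\big[\|g-m\|^2\one\{X=x\}\big],\qquad y(m)=\sum_xy_x(m)\le4,\qquad\Phi(p)=\min_{\|m\|\le1}\sum_xy_x(m)^\alpha.
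\]
Let $m$ be a minimizer, and set $\omega=1+\|g-m\|^2/(\Phi+\delta)$. We have $y_x^\alpha\ge y_x/2$. By H\"older's inequality and $\delta^{-1/D}\le e$, we also have $\sum_xy_x^\alpha\le e\,y^\alpha\le e^2(y+\delta)$. Hence, for every $w$ in the unit ball,
\[
y(m)/2\le\Phi\le e^2(y(w)+\delta).
\]
Part (a) follows from $\|g-w\|^2\le2\|g-m\|^2+2\|m-w\|^2$ and $\|m-w\|^2\le2y(m)+2y(w)$.

For (b), let $P_x'$ be $P_x^{\omega'}$ for the weight $\omega'=\|g-m\|^2$. Bayes' rule multiplies $y_x(m)$ by the likelihood ratio $P_x'/P$. The weighted AM--GM inequality gives $a^\alpha b^{1-\alpha}\le(2\alpha-1)a+(2-2\alpha)\sqrt{ab}$, and so
\[
\E_P(P_x'/P)^\alpha\le1-\Hel^2(P_x',P)/D.
\]
Let $p^+$ be the posterior after the episode. Use the old $m$ to bound the minimum defining $\Phi(p^+)$, and apply Jensen's inequality:
\[
\E\log(\Phi(p^+)+\delta)\le\log(\Phi(p)+\delta)-\frac1{2D}\sum_x\frac{y_x(m)}{\Phi(p)+\delta}\Hel^2(P_x',P).
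\]
By the same computation, observing the next initial state does not increase this potential in expectation. The potential has range $\cO(L)$. So the last sum over $x$ has expected total $\cO(DL)$.

The same argument with the potential $\log\sum_xp(X=x)^\alpha\in[0,1]$ handles the constant weight $1$. By convexity of $\Hel^2$, $J$ is at most the sum of these two contributions.
\end{proof}

We use three kinds of tests. We write $\omega_i$ and $J_i$ for the quantities attached to test $i$.
\begin{itemize}
\item For each $(h,s)$, the \emph{state test} has $X=(V,a^\star)$ and $g=\sqrt{\mu_h(\cdot|s)}$. Here $D=\cO(HSL)$.
\item For each $(h,s,a)$, the \emph{action test} has $X=(V,\mu_h(a|s))$ and $g=\sqrt{\mu_h(a|s)}$. Here $D=\cO(HSL)$.
\item Test $0$ has $X=(V,\mu)$ and $g=0$, so $\omega_0=1$. Here $D=\cO(HSAL)$.
\end{itemize}

\paragraph{Step 3: The policy.} Put $B_h=(H-h+1)(H+1)$ and $B=B_1\le2H^2$. Let $\gamma=C_2H^3/\beta$ for a large universal constant $C_2$. Suppose the learner plays a Markov policy $\pi$ of full support in this episode. Starting from $W_{H+1}=0$, define the following backward in $h$.

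Let $Y_h=\bar r_h+W_{h+1}(s_{h+1})\in[0,B_h]$. Let $\E^i$ denote expectation after reweighting $\theta$ by $\omega_i$. Set
\[
q_h(s,a)=\E[Y_h\mid s_h=s,a_h=a],\qquad e_h^i(s,a)=\E^i[Y_h\mid X_i,s_h=s,a_h=a]-q_h(s,a).
\]
For a state test, set $\varepsilon_h^i(s,a)=\E^i[e_h^i(s,a)^2\mid V,s_h=s]$. If a conditioning event is null, use the values $q_h=0$, $e_h^i=B$ and $\varepsilon_h^i=B^2$. Write $e_h(s,a)$ and $\omega_{h,s,a}$ for the error and weight of the action test $(h,s,a)$. That weight is a function of the test's $X$, so it does not affect $e_h(s,a)$. Now define
\begin{align*}
b_h(s,a)&=\gamma\,\E\big[\omega_{h,s,a}\,e_h(s,a)^2\big]+\gamma HSA\sum_{i\text{ state test}}\E\big[\omega_i\,\varepsilon_h^i(s,a)\big],\\
Q_h&=\min\{q_h+b_h,B_h\},\qquad W_h(s)=\beta\log\ip{\mur}{e^{Q_h(s,\cdot)/\beta}}\in[0,B_h].
\end{align*}
Neither the weights nor the null events depend on $\pi$. So $Q$ is continuous in $\pi$. The map sending $\pi$ to the policy proportional to $\mur e^{Q/\beta}$ preserves the compact convex set of policies with $\pi\ge e^{-B/\beta}\mur$. By Brouwer's theorem it has a fixed point. The learner plays such a fixed point $\pi$. We will repeatedly use that, given $s_h$, the action $a_h$ is independent of $\theta$ and of the past.

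By Lemma~\ref{lem:gibbs}, $W_h(s)=\ip{\pi_h(\cdot|s)}{Q_h(s,\cdot)}-\K(\pi_h(\cdot|s))$. Telescoping shows that the Bayesian regret of the episode is at most
\begin{equation}\label{eq:bayes}
\E\sum_hb_h(s_h,a_h)+\E\big[V_1(s_1)-W_1(s_1)\big].
\end{equation}

We bound the first term now. Lemma~\ref{lem:hel}(ii) and $\mathrm{TV}\le\Hel$ give, for every test,
\begin{equation}\label{eq:onpolicy}
\E\big[\omega_i\,e_h^i(s_h,a_h)^2\big]\le4B^2J_i.
\end{equation}
In $\E b_h(s_h,a_h)$, the pair $(s_h,a_h)$ is independent of the copy of $\theta$ inside the bonus. We change its law by Lemma~\ref{lem:hel}(i), conditioning on $X_i$ for an action test and on $V$ for a state test. By convexity of $\Hel^2$ and \eqref{eq:onpolicy}, each expectation in the bonus then contributes at most $2\cdot4B^2J_i+2B^2J_i$. Thus
\begin{equation}\label{eq:bonus}
\E\sum_hb_h(s_h,a_h)\le10\gamma B^2\Big(\sum_{i\text{ action test}}J_i+H^2SA\sum_{i\text{ state test}}J_i\Big).
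\end{equation}

\paragraph{Step 4: Optimism on average.} Define the following functions of $\theta$:
\[
v_h=\max_s(V_h(s)-W_h(s))_+,\qquad v=\max_hv_h\le H,\qquad\Delta_h(s,a)=(|e_h(s,a)|-b_h(s,a))_+.
\]
We claim that
\begin{equation}\label{eq:avgopt}
\E[\omega_{h,s,a}\Delta_h(s,a)]\le\frac1{4\gamma},\qquad\E[\omega_i\,v]\le\frac1{4\gamma}\quad\text{for every state test }i.
\end{equation}
The first bound follows from $(|e|-b)_+\le e^2/(4b)$, with the convention $0/0=0$.

For the second, fix $i$, $h$, $s$ and a value of $V$. Suppose first that $s_h=s$ is possible given $V$. Let $\bar\mu$ be the law of $a_h^\star(s)$ under $\E^i[\,\cdot\mid V,s_h=s]$. Given the environment and the history, $a_h^\star(s)$ has law $\mu_h(\cdot|s)$, also after reweighting. Average \eqref{eq:cert}, and use convexity of $\K$ and $V_{h+1}\le W_{h+1}+v_{h+1}$. This gives
\[
V_h(s)\le v_{h+1}+\E^i\big[(q_h+e_h^i)(s,a_h^\star(s))\mid V,s_h=s\big]-\K(\bar\mu).
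\]
Since $q_h+e_h^i\le B_h$ on non-null events, we have $q_h+e_h^i\le Q_h+(e_h^i)^2/(4b_h)$ there. Also $\ip{\bar\mu}{Q_h(s,\cdot)}-\K(\bar\mu)\le W_h(s)$. Therefore
\[
V_h(s)-W_h(s)\le v_{h+1}+\sum_a\frac{\varepsilon_h^i(s,a)}{4b_h(s,a)}.
\]
This also holds if $s_h=s$ is impossible given $V$. Indeed, then $\varepsilon_h^i=B^2$, while $V_h(s)\le B_h$ and $W_h(s)\ge\min\{B_h,\min_ab_h(s,a)\}$. It follows that $v\le\sum_{h,s,a}\varepsilon_h^i(s,a)/(4b_h(s,a))$. Multiply by $\omega_i$ and take expectations to get \eqref{eq:avgopt}.

\paragraph{Step 5: The planned value given $V$.} Fix a value of $V$ and put $x_h=W_h-V_h\ge-v$. Let
\[
k_h(s,a)=\big(\sqrt{\mu_h(a|s)}-\sqrt{\pi_h(a|s)}\big)^2,\qquad k_h(s)=\sum_ak_h(s,a)\le2.
\]
For a possible state $s$, write $\E_s=\E[\,\cdot\mid V,s_h=s]$ and $\kappa_h(s)=\E_sk_h(s)$. Define two transition kernels by
\[
P_h(s'|s)=\E_s\one\{s_{h+1}=s'\},\qquad\widetilde P_h(s'|s)=\E_s\Big[\frac{\mu_h(a_h|s)}{\pi_h(a_h|s)}\one\{s_{h+1}=s'\}\Big].
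\]
By marginalization, $\Hel^2(P_h(\cdot|s),\widetilde P_h(\cdot|s))\le\kappa_h(s)$.

Drop the arguments $h,s$. By Lemma~\ref{lem:gibbs}, $W=\ip\mu Q-\K(\mu)+\beta\KL(\mu\|\pi)$. Subtract \eqref{eq:cert} and average:
\[
x_h(s)\ge\E_s\sum_a\mu(a)\,(Q-q-e)(a)+(\widetilde P_hx_{h+1})(s)+\beta\kappa.
\]
We have $Q-q-e\ge z:=\max\{-e,-\Delta\}$, because $Q\ge q$ and $q+e\le B_h$. Also $|z|\le|e|$. For each action,
\[
\mu z=\pi z+kz+2(\sqrt\mu-\sqrt\pi)\sqrt\pi\,z\ge-\pi e-k\Delta-\frac\beta2k-\frac2\beta\pi e^2.
\]
Define
\[
\bar e_h(s)=\E_s\sum_a\pi(a)e(a),\qquad f_h(s)=\E_s\sum_a\Big(k(a)\Delta(a)+\frac2\beta\pi(a)e(a)^2\Big)\ge0.
\]
Let $P_h^0=\min\{\widetilde P_h,(1+1/H)P_h\}$. Since $\widetilde P\le(1+1/H)P+(1+H)(\sqrt{\widetilde P}-\sqrt P)^2$, the measure $\widetilde P_h-P_h^0$ has mass at most $2H\kappa_h$. Bounding $x_{h+1}$ below by $-v$ on this part gives
\begin{equation}\label{eq:rec}
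x_h\ge-\bar e_h-f_h+(\beta/2-2Hv)\kappa_h+P_h^0x_{h+1}.
\end{equation}

Let $\E^\circ$ refer to the Markov chain with kernels $P_h$ started at $s_1$. Its state at each step has the law of $s_h$ given $V$. Put
\[
\lambda_h=\prod_{j<h}\frac{P_j^0(s_{j+1}|s_j)}{P_j(s_{j+1}|s_j)}\le3,\qquad\Gamma=\E^\circ\sum_h\lambda_h\kappa_h.
\]
Each factor $\varrho$ in the product is at most $2$, so $(\varrho-1)^2\le6(\sqrt\varrho-1)^2$. Truncation only moves the likelihood ratio toward $1$. Hence the conditional mean of $(\varrho-1)^2$ at step $j$ is at most $6\kappa_j$. By Cauchy--Schwarz,
\[
\E^\circ(\lambda_h-1)^2\le H\sum_{j<h}\E^\circ(\lambda_{j+1}-\lambda_j)^2\le18H\Gamma.
\]
This has two consequences:
\begin{align*}
\E^\circ\sum_h\kappa_h&\le2\Gamma+2\sum_h\mathbb P^\circ(\lambda_h<\tfrac12)\le146H^2\Gamma,\\
\E^\circ\sum_h(\lambda_h-1)\bar e_h&\le\frac\beta4\Gamma+\frac{18H^2}\beta\E^\circ\sum_h\bar e_h^2.
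\end{align*}
Unroll \eqref{eq:rec} and use both of them:
\[
-x_1(s_1)\le\E^\circ\sum_h\Big[\bar e_h+\frac{18H^2}\beta\bar e_h^2+3f_h+\Big(6Hv-\frac\beta{600H^2}\Big)\kappa_h\Big].
\]

\paragraph{Step 6: Finishing up.} Average over $V$. Since $\E\bar e_h(s_h)=\E[Y_h-q_h(s_h,a_h)]=0$,
\begin{equation}\label{eq:last}
\E[V_1(s_1)-W_1(s_1)]\le\sum_h\E\Big[\frac{24H^2}\beta e_h(s_h,a_h)^2+Z_h(s_h)-\frac\beta{600H^2}k_h(s_h)\Big],
\end{equation}
where
\[
Z_h(s)=3\sum_ak_h(s,a)\Delta_h(s,a)+6Hv\,k_h(s)\in[0,24H^2].
\]
Both $Z_h$ and $k_h$ depend on $\theta$ only through $(V,\mu)$. The squared Hellinger distance between the law of $((V,\mu),s_h)$ and the product of its two marginals is at most $J_0$. Let $d_h$ be the law of $s_h$. By Lemma~\ref{lem:hel}(i), the last two terms of \eqref{eq:last} at step $h$ contribute at most
\[
\sum_sd_h(s)\Big(2\,\E Z_h(s)-\frac\beta{1200H^2}\E k_h(s)\Big)+CH^2J_0.
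\]
Apply Lemma~\ref{lem:tilt}(a) with $w=\sqrt\pi$ to the state test and the action tests at $(h,s)$. Together with \eqref{eq:avgopt}, it gives
\[
\E Z_h(s)\le\frac{CH}\gamma\big(\E k_h(s)+A\delta\big).
\]
For $C_2$ large enough, the sum over $s$ is therefore at most $A\delta=1/T$.

Combine this with \eqref{eq:bayes}, \eqref{eq:onpolicy} and \eqref{eq:bonus}. The Bayesian regret of the episode is at most
\[
\frac{CH^7}\beta\Big(\sum_{i\text{ action test}}J_i+H^2SA\sum_{i\text{ state test}}J_i\Big)+CH^3J_0+\frac HT.
\]
There are $HSA$ action tests and $HS$ state tests. By Lemma~\ref{lem:tilt}(b), each has expected total $\cO(HSL^2)$, and test $0$ has expected total $\cO(HSAL^2)$. Summing over episodes gives $\cO(H^{11}S^3AL^2/\beta)$. \qed

\subsection{Proof of Theorem~\ref{thm:lb}: Lower Bound}

Put $\Delta=8\beta\Lambda\le1/(4d)$. Choose integers $1\le m,M\le S/4$ with
\[
dMm\Delta\le\tfrac14,\qquad Mm=\Omega\big(\min\{S^2,1/(d\Delta)\}\big).
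\]
Let $N=2^{d-1}A\ge\max\{8,SA/4\}$, $n=\lfloor N/(200\Delta^2)\rfloor\ge4$ and $T_0=12M^2mn$. Then $T_0\le S^4A/\beta^2\le\min\{T,e^\Lambda\}$.

\paragraph{Step 1: Construction.} There are $M$ independent \emph{campaigns}, each with $m$ \emph{phases}. In every phase, some states of steps $2,\dots,d+1$ are \emph{active} and form a complete binary tree with $2^{d-1}$ leaves. In each campaign, every state of these steps receives an independent uniform \emph{pointer}. The pointer is an action in $\{1,2\}$ at internal steps and any of the $A$ actions at the leaf step. At an internal node, action $1$ leads to the left child and every other action leads to the right child.

Following the pointers from the root gives the \emph{special path}. It ends in a \emph{special pair}, consisting of a leaf and an action. After each phase, every node of the special path is \emph{retired}, and the next state of its step not yet used in this campaign takes its position. Each campaign starts from the same fixed tree. Each step also has a \emph{sink}, which pays $0$ and leads to the next sink. This uses at most $2^{d-1}+m+1\le S$ states per step. Step $1$ contains the sink and \emph{gates} $g_1,\dots,g_M$.

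For $i\le M$, the opponent's actions in \emph{game $i$} are the pairs $(c,j)$ with $c\le i$ and $j\le m$. Put
\[
w_c=(M-c)m\Delta,\qquad v_c=\tfrac12+dw_c+\tfrac\Delta2.
\]
Under the opponent's action $(c,j)$, the tree is that of phase $j$ of campaign $c$, and rewards are as follows.
\begin{itemize}
\item At $g_c$, action $1$ pays $j\Delta$ and enters the tree at its root. Every other action pays $v_c$ and leads to the sink.
\item An active internal node pays $w_c$.
\item An active leaf leads to the sink and pays a Bernoulli reward. Its mean is $\frac12-j\Delta+w_c$, plus $\Delta$ for the special pair. These means lie in $[\frac14,\frac34]$.
\item Every other non-sink state pays $1$ and leads to the sink.
\end{itemize}
So entering the tree has mean total reward $v_c+\Delta/2$ if the learner hits the special pair, and $v_c-\Delta/2$ otherwise.

The opponent runs through the phases $(c,j)$ in lexicographic order. In phase $(c,j)$ it starts each episode at $g_c$ and always plays $(c,j)$. The phase ends once the learner has entered the tree $n$ times. After campaign $i$ ends, or after $T_0$ episodes, all episodes start at the sink, where regret is nonnegative.

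\paragraph{Step 2: Values.} We claim that in game $i$,
\begin{equation}\label{eq:values}
V_1^\star(g_c)\ge v_c+\beta\log(1-1/A)\quad(c\le i),\qquad V_1^\star(g_i)\ge v_i+\tfrac\Delta2-\beta\Lambda.
\end{equation}
The first bound follows by playing uniformly on the actions other than $1$.

For the second, let $j(u)$ be the phase of campaign $i$ after which node $u$ is retired, with $j(u)=m+1$ if there is none. If $u$ has $k$ tree layers remaining, counting its own, put
\[
U(u)=\tfrac12-(j(u)-1)\Delta+kw_i\le1,
\]
and put $U=0$ at sinks. We check that at $u$, against every opponent action $(c,j)$, the pointer of campaign $i$ gives $\E[r+U(s')]\ge U(u)$.
\begin{itemize}
\item If $u$ is not active, the reward is $1$.
\item If $u$ is active and $c<i$, then $w_c\ge w_i+m\Delta$. Hence $\E[r+U(s')]\ge\frac12+kw_i\ge U(u)$.
\item If $u$ is an active internal node and $c=i$, the child it points to is on the special path exactly when $u$ is. The two nodes therefore have the same retirement phase, and equality holds.
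\item If $u$ is an active leaf and $c=i$, then either $j<j(u)$, or $j=j(u)$ and the pointer gives the special pair. In both cases the mean reward is at least $U(u)$.
\end{itemize}
The root of phase $j$ is retired after phase $j$. So action $1$ at $g_i$, followed by the pointers, guarantees $j\Delta+U(\text{root})=v_i+\Delta/2$ against $(i,j)$. Against the other opponent actions it pays $1$. This policy pays at most $(d+1)\beta\log A\le\beta\Lambda$ in KL penalties, which proves \eqref{eq:values}.

\paragraph{Step 3: Special pairs are rarely hit.} A special path depends only on the pointers of nodes that are then retired. Hence, given all earlier special pairs and the history before a phase, the current special pair is uniform over the $N$ possibilities.

Let $n_k$ be the number of plays of pair $k$ in the phase. Let $\E_k$ denote expectation when pair $k$ is special, and $\E_0$ when no pair is. One play contributes KL divergence at most $16\Delta^2/3$. As in \cite{auer}, the chain rule and Pinsker's inequality give
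\[
\E_kn_k\le\E_0n_k+n\sqrt{\tfrac83\Delta^2\,\E_0n_k}.
\]
Average over $k$ and use $\sum_kn_k\le n$. The expected number of hits in the phase is at most $n/N+n\sqrt{8\Delta^2n/(3N)}\le n/4$.

\paragraph{Step 4: Finishing up.} Suppose the learner uses the distribution $\pi$ at a gate, so that it enters with probability $\pi(1)$. Lemma~\ref{lem:gibbs} gives
\[
-\KL(\pi\|\mur)\le\Lambda\pi(1)+\log\big(1-1/A+e^{-\Lambda}/A\big)\le\Lambda\pi(1)+\log(1-1/A)+e^{-\Lambda}.
\]
By \eqref{eq:values} and $\beta\Lambda=\Delta/8$, the regret of this episode is at least
\[
\tfrac38\Delta\,\pi(1)-\Delta\,\mathbb P(\text{hit})-\beta e^{-\Lambda}.
\]
In the last campaign of the game, it exceeds this bound by at least $\Delta/4$. Let $X$ be the total number of entries, and let $T_i$ be the number of episodes spent in campaign $i$. Averaging over the pointers, in game $i$ we have
\begin{equation}\label{eq:lbfinal}
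\E\,\Reg(T)\ge\tfrac38\Delta\,\E X+\tfrac14\Delta\,\E T_i-\tfrac14\Delta Mmn-\beta.
\end{equation}

Suppose that in game $M$ all phases are completed with probability at least $5/6$. Then $\E X\ge\frac56Mmn$, and the right side of \eqref{eq:lbfinal} is at least $\Delta Mmn/16-\beta$.

Otherwise $\sum_i\E T_i\ge T_0/6$ in game $M$, so $\E T_i\ge2Mmn$ for some $i$. Up to the end of campaign $i$, the observations have the same law in games $i$ and $M$. So the same bound on $\E T_i$ holds in game $i$, and there the right side of \eqref{eq:lbfinal} is at least $\Delta Mmn/4-\beta$.

Since $\beta\le\Delta/8$ and $n\ge4$, in both cases some game and some choice of pointers give
\[
\E\,\Reg(T)\ge\frac{\Delta Mmn}{32}=\Omega\Big(\frac{SA}\Delta\min\Big\{S^2,\frac1{d\Delta}\Big\}\Big).
\]
Substituting $\Delta=8\beta\Lambda$ completes the proof. \qed

\end{document}
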